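# A RANDOMIZED FULL-NEWTON STEP ALGORITHM FOR LINEAR OPTIMIZATION WITH ONE WEIGHT UPDATE PER ITERATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Darvay, Papp and Takács showed that one centering step per major iteration keeps their infeasible full-Newton step method close to the central path. We prove that their square-root step gives a polynomial algorithm without staying close to any path. The algorithm stores only $n$ positive weights and changes one of them, chosen at random, in each iteration.

Suppose that a linear optimization problem with $m$ equations and $n$ variables has an optimal solution. From unit weights, $O(n\log(n/\epsilon))$ iterations give, with probability at least $1/2$, a backward error of at most $\epsilon$ times the norm of the smallest primal-dual solution. No bound on this norm is required. In exact arithmetic an iteration costs $O(mn)$ operations, as does a simplex pivot.

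The iteration bound holds for every solvable maximal monotone complementarity problem over the orthant or the semidefinite cone, with two resolvent evaluations per iteration. With $O(\log n)$ evaluations per iteration, it suffices to double or halve one weight, and a deterministic variant that changes all weights needs $O(\sqrt n\log(n/\epsilon))$ iterations.

*Mathematics Subject Classification.* 90C05, 90C33, 90C51.

*Key words and phrases.* Linear optimization, Full-Newton step, Randomized algorithm, Operator splitting, Polynomial complexity.

## 1. Introduction

This paper asks how much of an interior-point method is needed for solving linear optimization (LO) problems in polynomial time. Roos [17] gave an infeasible method whose major iteration consists of one feasibility step and a few centering steps. Darvay, Papp and Takács [5] used the square-root direction of Darvay [4] and needed only one centering step. Later, Roos [18] removed the centering step. All these methods keep a positive iterate near a central path, require a bound on an optimal solution, and factorize a new matrix at every step.

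Karmarkar [10] introduced the partial updating of the Newton matrix. With this technique, Vaidya [20] and Kojima, Mizuno and Yoshise [11] obtained $O(n^3L)$ arithmetic operations, where $L$ is the input length. The embedding of Ye, Todd and Mizuno [21] supplies the starting point for LO. Cohen, Lee and Song [3] also sampled coordinates at random, with probabilities of the form used below. In these methods the weights of the Newton matrix approximate an interior iterate, which has to be maintained separately.

Other methods work without such an iterate. Principal pivoting stores a basis and exchanges one variable at a time, but classical rules are exponential even for positive definite problems (Fathi [7]). Chubanov [2] rescales columns by factors of two. Each rescaling is certified by an inner iterative procedure, and the total cost is $O(n^4L)$. The closest work is that of Permenter [15, 16], whose iterate is the scaling itself. He uses the same linear system as we do, and our potential function is obtained from his divergence by replacing the central point with a solution. His methods change all the weights, and his polynomial bounds are for short steps along the central path.

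Our starting observation is that the point reached by the step of [5] depends on the current iterate only through the weights $d=\sqrt{x/s}$. We keep these weights and discard the iterate. In each iteration we solve one linear system with two right-hand sides, draw one index, and multiply its weight by a number between $1/2$ and $2$. For every solvable problem and **every** positive $d$, this multiplies the expected value of a potential function by at most $1-\frac1{30n}$. There is no neighborhood, line search or ratio test, and the Newton points may have negative components. We know of no earlier polynomial bound for a rule that stores only the weights and changes one of them after a bounded number of linear solves.

The proof uses only monotonicity. For solvable problems, unit initial weights, exact arithmetic and relative backward error $\epsilon$, we obtain the following results. The first two hold with probability at least $1/2$.

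* LO takes $O(mn^2\log\frac n\epsilon)$ operations, and monotone linear complementarity problems take $O(n^3\log\frac n\epsilon)$.
* Monotone linear complementarity problems of fixed bandwidth take $O(n\log n\log\frac n\epsilon)$ operations. Dong, Lee and Ye [6] obtained nearly linear time for LO of bounded treewidth, using sketching and with further polylogarithmic factors.
* An anchored Peaceman–Rachford method with adaptive diagonal scaling solves every maximal monotone complementarity problem deterministically with $O(\sqrt n\log n\log\frac n\epsilon)$ resolvent evaluations. The earlier rates known to us for this splitting [13] are sublinear [12] or depend on condition numbers [8]. The interior-point method of Andersen and Ye [1] uses cheaper, linearized steps, but its polynomial bound requires a smoothness condition.

We do not improve the best running time for general LO; see the recent preprints [22, 23] on matrix multiplication time and strongly polynomial time. Our rule is also not a simplex rule, since it does not move between vertices.

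We use the following notation. Products, quotients, square roots and absolute values of vectors are componentwise, and $e$ is the vector of ones. The Euclidean norm is $\|\cdot\|$, also for pairs of vectors, and $\log$ is the natural logarithm. We assume $n\ge2$. In operation counts, a square root or a uniform random draw counts as one operation.

Section 2 states the problem, Section 3 studies the Newton step, and Section 4 introduces the perturbed problems. The algorithm is defined in Section 5 and analysed in Sections 6 and 7. Section 8 treats doubling and halving, and Section 9 treats semidefinite problems.

## 2. The Linear Optimization Problem

Let $A\in\mathbb R^{m\times n}$ have rank $m$. We study the pair

$$(P)\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\quad\max\{b^Ty: A^Ty+s=c,\ s\ge0\}.$$

Define

$$\mathcal C=\{(x,s): x\ge0,\ s\ge0,\ xs=0\},$$

$$\mathcal M=\{(x,s): Ax=b,\ A^Ty+s=c\text{ for some }y\}.\tag{1}$$

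The optimal pairs are the points of $\mathcal M\cap\mathcal C$.

A set $\mathcal M\subseteq\mathbb R^n\times\mathbb R^n$ is *monotone* if $(x-x')^T(s-s')\ge0$ for any two of its points. By Minty's theorem [14], a monotone set is *maximal* under inclusion if and only if $(x,s)\mapsto x+s$ maps it onto $\mathbb R^n$. The set (1) is maximal monotone, because the null space and the row space of $A$ are orthogonal complements. Two further examples are

$$\mathcal M=\{(x,Mx+q):x\in\mathbb R^n\},\qquad M+M^T\succeq0,\tag{2}$$

$$\mathcal M=\{(x,By-b): B^Tx\in\partial f(y)\},\tag{3}$$

where $f$ is proper, closed, convex and coercive, and $B$ has $n$ rows. Example (2) is the monotone linear complementarity problem, which includes convex quadratic optimization. In (3), $\mathcal M\cap\mathcal C$ consists of the Karush–Kuhn–Tucker multipliers and slacks of $\min\{f(y):By\ge b\}$.

From now on, $\mathcal M$ is any maximal monotone set. We call the points of $\mathcal M\cap\mathcal C$ its *solutions*, and **we assume that a solution exists**. We exclude the trivial case $(0,0)\in\mathcal M$. Let $\zeta>0$ be the smallest norm of a solution. The algorithms do not use $\zeta$.

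A point $(x,s)\in\mathcal M$ is an *$\epsilon$-solution* if its distance from $\mathcal C$ is at most $\epsilon\zeta$. For LO, the nearest point $(\hat x,\hat s)\in\mathcal C$ then satisfies

$$\hat x,\hat s\ge0,\quad \hat x^T\hat s=0,\quad\|b-A\hat x\|\le\epsilon\zeta\|A\|,\quad\|c-A^Ty-\hat s\|\le\epsilon\zeta .$$

## 3. The Full-Newton Step

Let $x,s>0$ and $\mu>0$. When the feasibility step of [5] removes the whole residual, it is given by

$$A\Delta x=b-Ax,\quad A^T\Delta y+\Delta s=c-A^Ty-s,\quad s\Delta x+x\Delta s=2(\sqrt{\mu xs}-xs).$$

Put $x_+=x+\Delta x$, $s_+=s+\Delta s$ and $d=\sqrt{x/s}$. After dividing the last equation by $\sqrt{xs}$, the system becomes

$$(x_+,s_+)\in\mathcal M,\qquad \frac{x_+}d+ds_+=2\sqrt\mu\,e .$$

Accordingly, for weights $d>0$ and any $g\in\mathbb R^n$, we define the *Newton point* as the solution of

$$(x,s)\in\mathcal M,\qquad\frac xd+ds=2g.\tag{4}$$

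For (1) and (2) this is a linear system. In general it is one evaluation of a resolvent in a diagonal metric. For (3) it amounts to minimizing $f$ plus a quadratic penalty with one weight per constraint.

**Lemma 3.1** *System (4) has a unique solution. Write it as*

$$\frac xd=g+\delta(d,g),\qquad ds=g-\delta(d,g).\tag{5}$$

*Then $\delta(d,0)\neq0$, and for all $g,g'$,*

$$\|\delta(d,g)-\delta(d,g')\|\le\|g-g'\|.\tag{6}$$

*Proof.* The linear bijection $(x,s)\mapsto(x/d,ds)$ preserves $x^Ts$, so the image of $\mathcal M$ is maximal monotone. Existence follows from Minty's theorem. For two points of the form (5),

$$0\le(x-x')^T(s-s')=\|g-g'\|^2-\|\delta-\delta'\|^2.$$

This gives uniqueness and (6). Finally, $\delta(d,0)=0$ would mean $(0,0)\in\mathcal M$. □

Fix a solution $(x^*,s^*)$ and define

$$u=\frac{x^*}d,\qquad w=ds^*,\qquad\Phi(d)=e^T(u+w).\tag{7}$$

The potential $\Phi$ appears only in the analysis. It is small when $d_i$ is large on the support of $x^*$ and small on the support of $s^*$. The next lemma shows that every Newton point yields a linear inequality for the unknown vectors $u,w\ge0$.

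**Lemma 3.2** *Let $\delta=\delta(d,g)$ and let $(x,s)$ be the Newton point. Then*

$$0\le(x-x^*)^T(s-s^*)=\|g\|^2-\|\delta\|^2-(g-\delta)^Tu-(g+\delta)^Tw.\tag{8}$$

*In particular, if $\|g\|\le\|\delta\|$, then*

$$(g-\delta)^Tu+(g+\delta)^Tw\le0.\tag{9}$$

*Proof.* The inequality in (8) is monotonicity. The identity follows by expanding $(g+\delta-u)^T(g-\delta-w)$ and using $u^Tw=0$. □

## 4. The Perturbed Problems

To turn a small potential into an approximate solution, including for degenerate problems, we use a Tikhonov-type perturbation. For $0\le\lambda<1$ let

$$T_\lambda(x,s)=(x+\lambda s,\ s+\lambda x),\qquad\mathcal M_\lambda=T_\lambda(\mathcal M).$$

The map $T_\lambda$ is invertible, so $(0,0)\notin\mathcal M_\lambda$. If $(\Delta x,\Delta s)$ is the difference of two points of $\mathcal M$, then

$$(\Delta x+\lambda\Delta s)^T(\Delta s+\lambda\Delta x)\ge\lambda\|(\Delta x,\Delta s)\|^2.\tag{10}$$

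Hence $\mathcal M_\lambda$ is monotone. It is maximal, because $T_\lambda$ multiplies $x+s$ by $1+\lambda$. Its Newton point is $T_\lambda(x,s)$, where

$$(x,s)\in\mathcal M,\qquad\alpha x+\gamma s=2g,\qquad\alpha=\frac ed+\lambda d,\quad\gamma=d+\lambda\frac ed.\tag{11}$$

After division by $\sqrt{\alpha\gamma}$, this is again a system of the form (4) for $\mathcal M$.

**Lemma 4.1** *Let $0<\lambda<1$. There are $z_\lambda=(x_\lambda,s_\lambda)\in\mathcal M$ and $\hat z\in\mathcal C$ such that*

$$T_\lambda z_\lambda=(1-\lambda^2)\hat z,\qquad\|\hat z\|\le\zeta,\qquad\|z_\lambda-\hat z\|\le\lambda\zeta,\qquad x_\lambda^Ts_\lambda\le0.$$

*In particular, $T_\lambda z_\lambda$ is a solution of $\mathcal M_\lambda$ of norm at most $\zeta$.*

*Proof.* Apply Lemma 3.1 to $\mathcal M$ with $d=e$. The map $g\mapsto\frac{1-\lambda}{1+\lambda}|\delta(e,g)|$ is a contraction. Let $g$ be its fixed point, $\delta=\delta(e,g)$ and $z_\lambda=(g+\delta,g-\delta)$. Then

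$$T_\lambda z_\lambda=(1-\lambda)(|\delta|+\delta,\ |\delta|-\delta)\in\mathcal C.$$

Let $\hat z=(\hat x,\hat s)=T_\lambda z_\lambda/(1-\lambda^2)$. Inverting $T_\lambda$ gives $x_\lambda=\hat x-\lambda\hat s$ and $s_\lambda=\hat s-\lambda\hat x$. Therefore

$$\|z_\lambda-\hat z\|=\lambda\|\hat z\|,\qquad x_\lambda^Ts_\lambda=-\lambda\|\hat z\|^2.$$

Let $(\bar x,\bar s)$ be a solution of $\mathcal M$ of norm $\zeta$. By monotonicity and nonnegativity,

$$-\lambda\|\hat z\|^2\ge x_\lambda^T\bar s+s_\lambda^T\bar x\ge-\lambda(\hat s^T\bar s+\hat x^T\bar x)\ge-\lambda\|\hat z\|\zeta .$$

Thus $\|\hat z\|\le\zeta$. □

For weights $d$, let $z(d)\in\mathcal M$ be the solution of (11) with $g=0$. This point will be the output of our algorithms.

**Lemma 4.2** *Let $0<\lambda<1$, and define $\Phi$ by means of the solution $T_\lambda z_\lambda$ of $\mathcal M_\lambda$. Then*

$$\|z(d)-z_\lambda\|\le\frac{\Phi(d)}{2\sqrt\lambda}.$$

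*Proof.* Use (10), and then (8) for $\mathcal M_\lambda$ with $g=0$:

$$\lambda\|z(d)-z_\lambda\|^2\le-\|\delta\|^2+\delta^T(u-w)\le\tfrac14\|u-w\|^2\le\tfrac14\Phi(d)^2.\qquad\square$$

## 5. A New Primal-Dual Algorithm

In the rest of the paper, $\delta(d,g)$ and $\Phi$ refer to $\mathcal M_\lambda$. The parameter $\lambda$ stays fixed during a run. Let

$$\rho(t)=\frac{3+2t+3t^2}{3-2t+3t^2}.$$

Both the numerator and the denominator are positive, and $\rho(-t)=1/\rho(t)$. Twice the denominator exceeds the numerator by $3(1-t)^2$, so $\frac12\le\rho(t)\le2$. The algorithm is given in Figure 1.

---

**One-weight primal-dual algorithm**

*The input consists of $0\le\lambda<1$ (default $\lambda=\epsilon/2$), a number of iterations $K$, and any $d^0>0$ (default $d^0=e$).*

**begin**
  $d:=d^0$;
  **repeat** $K$ **times begin**
    $\mu:=\|\delta(d,0)\|^2/(4n)$;
    $v:=\delta(d,\sqrt\mu\,e)/\sqrt\mu$;
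    *draw one index $i$, with probabilities* $(1+v_i^2)/(n+\|v\|^2)$;
    $d_i:=\rho(v_i)\,d_i$;
  **end**
  **return** $z(d)$;
**end.**

---

FIGURE 1. One-weight primal-dual algorithm

Only $d$ passes from one iteration to the next. In particular, $\mu$ is recomputed from $d$ and follows no prescribed schedule.

## 6. Analysis of the Algorithm

The first lemma explains the choice of $\mu$. It makes the duality gap $\mu(n-\|v\|^2)$ of the Newton point nonpositive, while keeping $\|v\|$ of order $\sqrt n$.

**Lemma 6.1** *In every iteration $\mu>0$ and $n\le\|v\|^2\le9n$.*

*Proof.* By Lemma 3.1, $\mu>0$. We have $\|\delta(d,0)\|=2\sqrt{n\mu}$ and $\|\sqrt\mu\,e\|=\sqrt{n\mu}$. By (6), the norm of $\delta(d,\sqrt\mu\,e)$ lies between $\sqrt{n\mu}$ and $3\sqrt{n\mu}$. □

The second lemma explains the probabilities and the function $\rho$.

**Lemma 6.2** *For every real $t$,*

$$(1+t^2)(\rho(t)-1)\le\tfrac43(1+t)-\tfrac13 .$$

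*Proof.* Since $\rho(t)-1=4t/(3-2t+3t^2)$, the right-hand side minus the left-hand side equals

$$\frac{(3+4t)(3-2t+3t^2)-12t(1+t^2)}{3(3-2t+3t^2)}=\frac{(t-3)^2}{3(3-2t+3t^2)}\ge0.\qquad\square$$

A single update may move a weight in the wrong direction. On average, however, it makes progress towards all solutions at once.

**Theorem 6.3** *Let $0\le\lambda<1$, and define $\Phi$ by means of any solution of $\mathcal M_\lambda$. Let $d>0$ be arbitrary, and let $d_+$ be the weights after one iteration. Then*

$$\mathbb E\,\Phi(d_+)\le\Big(1-\frac1{30n}\Big)\Phi(d).$$

*Proof.* By Lemma 6.1, inequality (9) holds with $g=\sqrt\mu\,e$ and $\delta=\sqrt\mu\,v$. Thus

$$\sum_{i=1}^n\big((1-v_i)u_i+(1+v_i)w_i\big)\le0.\tag{12}$$

If the index $i$ is drawn, then $u_i$ is multiplied by $\rho(-v_i)$ and $w_i$ by $\rho(v_i)$. Put $Z=n+\|v\|^2$. Using $u,w\ge0$, Lemma 6.2 with $t=\pm v_i$, and (12), we get

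$$
\begin{aligned}
\mathbb E\,\Phi(d_+)-\Phi(d)&=\frac1Z\sum_{i=1}^n(1+v_i^2)\Big((\rho(-v_i)-1)u_i+(\rho(v_i)-1)w_i\Big)\\
&\le\frac4{3Z}\sum_{i=1}^n\big((1-v_i)u_i+(1+v_i)w_i\big)-\frac{\Phi(d)}{3Z}\\
&\le-\frac{\Phi(d)}{3Z}.
\end{aligned}
$$

Lemma 6.1 gives $Z\le10n$, which completes the proof. □

## 7. Polynomiality of the Algorithm

For $0<\epsilon<1$ and $0<\eta\le1$ define

$$\chi=\max_i\max\Big\{d_i^0,\frac1{d_i^0}\Big\},\qquad\Lambda=\log\frac{\chi\sqrt{2n}}{\eta\,\epsilon^{3/2}}.\tag{13}$$

Note that $\Lambda$ does not depend on the problem data.

**Lemma 7.1** *Let $\lambda=\epsilon/2$ and let $\Phi$ be as in Lemma 4.2. Suppose that an update rule satisfies $\mathbb E\,\Phi(d_+)\le(1-\theta)\Phi(d)$ for all $d>0$, where $0<\theta<1$. After $K\ge\Lambda/\theta$ iterations, with probability at least $1-\eta$, we have $\|z(d)-z_\lambda\|\le\lambda\zeta$ and $z(d)$ is an $\epsilon$-solution. For a deterministic rule this holds with certainty, taking $\eta=1$ in (13).*

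*Proof.* The solution $(x^*,s^*)=T_\lambda z_\lambda$ is complementary and has norm at most $\zeta$. Hence

$$\Phi(d^0)\le\chi\,e^T(x^*+s^*)\le\chi\sqrt n\,\zeta.$$

After $K$ iterations,

$$\mathbb E\,\Phi(d)\le\exp(-\Lambda)\,\chi\sqrt n\,\zeta=\eta\,\epsilon\sqrt\lambda\,\zeta .$$

By Markov's inequality, $\Phi(d)\le\epsilon\sqrt\lambda\,\zeta$ with probability at least $1-\eta$. In the deterministic case this follows directly. Lemma 4.2 then gives $\|z(d)-z_\lambda\|\le\lambda\zeta$, and Lemma 4.1 gives $\|z(d)-\hat z\|\le2\lambda\zeta=\epsilon\zeta$. □

Next we bound the cost of an iteration. For banded problems the index can be drawn without computing the whole Newton point.

**Lemma 7.2** *In exact arithmetic, the algorithm of Figure 1 can be implemented with the following numbers of operations.*

| Problem | Initialization and output | One iteration |
|---|---|---|
| LO problem (1) | $O(m^2n)$ | $O(mn)$ |
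| Problem (2) | $O(n^3)$ | $O(n^2)$ |
| Problem (2) with $M_{ij}=0$ for $\lvert i-j\rvert>\tau$, where $\tau\ge1$ | $O(\tau^3n)$ | $O(\tau^3\log n)$ |

*Proof.* For LO, system (11) reduces to

$$A\,\mathrm{diag}(\gamma/\alpha)A^Ty=b-A\,\frac{2g-\gamma c}{\alpha}.$$

For (2) it reduces to

$$\big(\mathrm{diag}(\alpha/\gamma)+M\big)x=2g/\gamma-q.\tag{14}$$

Both matrices have a positive definite symmetric part, and a change of $d_i$ changes them by a matrix of rank at most one. Maintaining their inverses by the Sherman–Morrison formula gives the first two rows.

Now let $M$ be banded and $g=\sigma e$. For an interval $I$ of indices, let $\partial I$ be the indices outside $I$ within distance $\tau$ of it. Let $I'$ consist of the first $\tau$ and the last $\tau$ indices of $I$, or all of $I$ if it is shorter. All principal submatrices in (14) are nonsingular. So the equations indexed by $I$ determine $x_I$ as a linear function of

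$$\xi_I=(x_{\partial I},\sigma,1).$$

Hence $s_i$ and $\delta_i=(x_i+\lambda s_i)/d_i-\sigma$ are also linear in $\xi_I$ for $i\in I$.

Take a balanced binary tree of intervals. At the node $I$ store the linear map $\xi_I\mapsto x_{I'}$ and the quadratic form

$$Q_I(\xi_I)=\sum_{i\in I}(\sigma^2+\delta_i^2).$$

If $I$ has children $I_1,I_2$, then

$$\partial I_1\subseteq\partial I\cup I_2',\qquad\partial I_2\subseteq\partial I\cup I_1',\qquad I'\subseteq I_1'\cup I_2'.$$

Given $\xi_I$, the maps of the children therefore form a square system for the at most $4\tau$ components of $x$ in $I_1'\cup I_2'$. Its solutions correspond one-to-one to those of the equations indexed by $I$, so it is nonsingular. Solving it expresses $\xi_{I_1}$, $\xi_{I_2}$ and $x_{I'}$ in terms of $\xi_I$. Thus the data of a node are obtained from those of its children in $O(\tau^3)$ operations.

At the root, the value of the form for $\sigma=0$ is $\|\delta(d,0)\|^2$, which gives $\mu$. Set $\sigma=\sqrt\mu$ and descend, choosing each child with probability proportional to the value of its form. The leaf $i$ is reached with probability proportional to $\mu(1+v_i^2)$, and $v_i$ is available there. After changing $d_i$, recompute this leaf and its ancestors. Initialization and output each require one pass through the tree. □

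Combining Theorem 6.3 with Lemmas 7.1 and 7.2, we obtain the main result.

**Theorem 7.3** *Let $\mathcal M$ be a maximal monotone set that has a solution, with $(0,0)\notin\mathcal M$. Let $d^0>0$ be arbitrary and $\lambda=\epsilon/2$. After*

$$K=\left\lceil30\,n\log\frac{\chi\sqrt{2n}}{\eta\,\epsilon^{3/2}}\right\rceil$$

*iterations, each of which computes two Newton points and changes at most one weight, the algorithm of Figure 1 returns an $\epsilon$-solution with probability at least $1-\eta$.*

*In exact arithmetic the total number of operations is $O(mn^2\Lambda)$ for LO, $O(n^3\Lambda)$ for monotone linear complementarity problems, and $O(\tau^3n\Lambda\log n)$ for such problems of bandwidth $\tau$.*

The order $n\log(1/\epsilon)$ is necessary for every rule that starts from $e$, changes one weight by a factor in $[\frac12,2]$ per iteration, and returns $z(d)$. Indeed, take the identity matrix for $A$, with $b=e$ and $c=0$, so that $\zeta=\sqrt n$. Then $z(d)=(e,-\alpha/\gamma)$. If the weight $i$ was changed $k_i$ times, then $\alpha_i/\gamma_i\ge\min\{1,d_i^{-2}\}\ge4^{-k_i}$. An $\epsilon$-solution thus requires $\sum_i16^{-k_i}\le\epsilon^2n$, and convexity gives $\sum_ik_i\ge n\log_4(1/\epsilon)$.

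For LO the weights also identify the optimal partition, without any perturbation.

**Corollary 7.4** *Let $(\bar x,\bar s)$ be an optimal pair of (P) and (D) with $\bar x+\bar s>0$. Run the algorithm with $\lambda=0$ and $d^0=e$. With probability at least $1-\eta$, the equality $\{i:d_i>1\}=\{i:\bar x_i>0\}$ holds after every iteration*

$$k\ge30\,n\log\frac{e^T(\bar x+\bar s)}{\eta\,\min_i(\bar x_i+\bar s_i)}.$$

*Proof.* Define $\Phi$ by means of $(\bar x,\bar s)$. The equality holds whenever $\Phi(d)<\min_i(\bar x_i+\bar s_i)$. By Theorem 6.3, the values of $\Phi$ form a nonnegative supermartingale. At the first such $k$, its expectation is at most $\eta\min_i(\bar x_i+\bar s_i)$. The maximal inequality for nonnegative supermartingales gives the claim. □

**Corollary 7.5** *Let $A,b,c$ be integral, of total binary length $L$, and suppose that (P) has an optimal solution. Take $d^0=e$ and a suitable $\epsilon=2^{-O(L)}$. After $O(nL)$ iterations, with probability at least $1/2$, rounding the output by continued fractions gives the exact optimal pair of least norm.*

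*Proof.* The set $\mathcal S$ of optimal pairs is the projection of the polyhedron

$$Ax=b,\quad A^Ty+s=c,\quad c^Tx-b^Ty\le0,\quad x,s\ge0.$$

On $\mathcal M$ we have $c^Tx-b^Ty=x^Ts$. Let $\bar z$ be the point of least norm in $\mathcal S$. We use two standard size estimates [19, Chapters 3 and 10], which hold with an integer $H=2^{O(L)}$.

* Cramer's rule, applied to the optimality conditions for $\bar z$, shows that $\zeta\le H$ and that the components of $\bar z$ have denominators at most $H$.
* By Hoffman's bound, the distance to $\mathcal S$ from a point of $\mathcal M$ with $x^Ts\le0$ is at most $H$ times the norm of its negative part.

Let $\lambda=\epsilon/2$ be the largest power of two strictly below $1/(100H^7)$. By Lemma 4.1 there is $p\in\mathcal S$ with $\|p-z_\lambda\|\le H\lambda\zeta$, and then $\|p\|\le(1+2H\lambda)\zeta$. Since $\bar z$ is the projection of the origin onto the convex set $\mathcal S$,

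$$\|p-\bar z\|^2\le\|p\|^2-\zeta^2\le8H\lambda\zeta^2.$$

On the event of Lemma 7.1, with $\eta=1/2$, we get

$$\|z(d)-\bar z\|\le\big(\lambda+H\lambda+\sqrt{8H\lambda}\big)\zeta\le5H\sqrt{H\lambda}<\frac1{2H^2}.$$

A fraction with denominator at most $H$ is uniquely determined by an approximation of this quality, and continued fractions find it [19, Chapter 6]. □

## 8. Doubling and Halving the Weights

If $g$ need not be a multiple of $e$, the factor $\rho(v_i)$ can be replaced by $2$ or $\frac12$, and several weights can be changed at once.

By (5), the Newton point lies in $\mathcal C$ exactly when $g=|\delta(d,g)|$. The iteration $g:=|\delta(d,g)|$ is the Peaceman–Rachford method [13] in the metric given by $d$. We average it with a fixed anchor, as in Halpern [9], and use the result only to update the metric. A nonlinear fixed-point equation is also used in [22], there for recentering on the central path.

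---

**Doubling and halving algorithm**

*The input is the same as in Figure 1. Let $J=\lceil\log_2(14\sqrt n)\rceil$.*

**begin**
  $d:=d^0$;
  **repeat** $K$ **times begin**
    *choose a power of two $\beta$ with* $6\beta\sqrt n\le\|\delta(d,0)\|\le12\beta\sqrt n$;
    $g:=0$;
    **repeat** $J$ **times** $g:=\beta e+\frac12|\delta(d,g)|$;
    $\delta:=\delta(d,g)$;
    *update $d$ by rule (a), (b) or (c)*;
  **end**
  **return** $z(d)$;
**end.**

---

FIGURE 2. Doubling and halving algorithm

To *move* the weight $i$ means to double it if $\delta_i>0$ and to halve it if $\delta_i<0$. The rules are the following.

* **(a)** Let $t=1/\|\delta\|_1$. Draw one index with probabilities $t|\delta_i|$, and move its weight.
* **(b)** For a fixed $1\le k\le\sqrt n$, let $t=k/(27\beta n)$. Move each weight independently with probability $t|\delta_i|$.
* **(c)** Let $t=1/\|\delta\|_\infty$. Multiply $d_i$ by $1+t|\delta_i|$ if $\delta_i>0$, and divide it by this number otherwise.

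**Lemma 8.1** *The vectors $g$ and $\delta$ computed in Figure 2 satisfy*

$$g\ge\tfrac12(\beta e+|\delta|),\qquad\|g\|\le\|\delta\|\le27\beta\sqrt n .$$

*Proof.* By (6), the inner loop iterates a contraction with factor $\frac12$. Its first step has length at most $\beta\sqrt n+\frac12\|\delta(d,0)\|\le7\beta\sqrt n$. Therefore

$$\big\|g-\beta e-\tfrac12|\delta|\big\|\le2^{-J}\cdot7\beta\sqrt n\le\tfrac12\beta.\tag{15}$$

This gives the first assertion, and also

$$\|g\|\le\tfrac12\big(3\beta\sqrt n+\|\delta\|\big).\tag{16}$$

From (6) and (16),

$$6\beta\sqrt n\le\|\delta(d,0)\|\le\|\delta\|+\|g\|\le\tfrac32\big(\beta\sqrt n+\|\delta\|\big).$$

Hence $\|\delta\|\ge3\beta\sqrt n$, and (16) yields $\|g\|\le\|\delta\|$. Finally, (6) gives $\|\delta\|\le12\beta\sqrt n+\|g\|$. Together with (16), this proves the upper bound. □

**Theorem 8.2** *Under the assumptions of Theorem 7.3, the algorithm of Figure 2 computes $O(\log n)$ Newton points per iteration, all with the same weights. It returns an $\epsilon$-solution*

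* *under rule (a), after $\lceil54n\Lambda\rceil$ iterations, with probability at least $1-\eta$;*
* *under rule (b), after $\lceil54n\Lambda/k\rceil$ iterations, with probability at least $1-\eta$, moving at most $k$ weights per iteration in expectation;*
* *under rule (c), after $\lceil54\sqrt n\,\Lambda\rceil$ iterations, deterministically, with $\eta=1$ in (13).*

*Proof.* By Lemma 8.1, we have $\delta\ne0$, $\|\delta\|_\infty\le27\beta\sqrt n$ and $\|\delta\|_1\le27\beta n$. Thus $t|\delta_i|\le1$ under all three rules, and $t\|\delta\|_1\le k$ under rule (b). Inequality (9) applies, and the lower bound on $g$ turns it into

$$\sum_{i=1}^n\Big(\big(\tfrac12|\delta_i|-\delta_i\big)u_i+\big(\tfrac12|\delta_i|+\delta_i\big)w_i\Big)\le-\frac\beta2\,\Phi(d).\tag{17}$$

Suppose that $\delta_i\ge0$. Under rules (a) and (b), the expected change of $u_i+w_i$ is $t\delta_i(w_i-\frac12u_i)$. Under rule (c), the change is

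$$t\delta_iw_i-\frac{t\delta_i}{1+t\delta_i}u_i\le t\delta_i\big(w_i-\tfrac12u_i\big).$$

In each case this is at most $t$ times the $i$-th term of (17). The case $\delta_i<0$ is the same with $u_i$ and $w_i$ interchanged. Summing over $i$, we obtain

$$\mathbb E\,\Phi(d_+)\le\big(1-\tfrac12t\beta\big)\Phi(d).$$

For the three rules, $\frac12t\beta$ is at least $\frac1{54n}$, $\frac k{54n}$ and $\frac1{54\sqrt n}$, respectively. Lemma 7.1 completes the proof. □

**Corollary 8.3** *For integral LO problems that have an optimal solution, rule (a), followed by rounding and repeated if necessary, finds an exact optimal solution in expected polynomial time on a randomized Turing machine.*

*Proof.* Use the parameters and the rounding of Corollary 7.5, whose proof applies to every rule covered by Lemma 7.1. The weights are powers of two with exponents of absolute value $O(nL)$. So $g\mapsto\delta(d,g)$ is a rational affine map of polynomial binary length. The number $\beta$ is found by comparing squares, and $J$ applications of this map keep all lengths polynomial. An index with rational probabilities can be drawn in expected polynomial time. Optimality of the rounded point is checked exactly, and each run succeeds with probability at least $1/2$. □

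## 9. The Semidefinite Optimization Problem

Now let $x$ and $s$ be symmetric $n\times n$ matrices, with the trace inner product and the Frobenius norm. Let $e$ be the identity matrix and

$$\mathcal C=\{(x,s):x\succeq0,\ s\succeq0,\ xs=0\}.$$

Let $\mathcal M$ be a maximal monotone set of such pairs. For semidefinite optimization it is given by (1), with $A$ a surjective linear operator. Its solutions are then the optimal pairs with zero duality gap.

The weight is a matrix $d\succ0$. In (4), (5) and (7) we read $x/d$ as $d^{-1/2}xd^{-1/2}$ and $ds$ as $d^{1/2}sd^{1/2}$, and we put $\Phi=\operatorname{tr}(u+w)$. The output $z(d)$ is the preimage under $T_\lambda$ of the Newton point of $\mathcal M_\lambda$ for $g=0$.

Let $\delta=\sum_i\delta_ip_ip_i^T$ be a spectral decomposition, and let $|\delta|=\sum_i|\delta_i|p_ip_i^T$. We apply the rules of Figures 1 and 2 to the eigenvalues $\delta_i$. If they prescribe the factors $r_1,\dots,r_n$, then

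$$d_+=d^{1/2}\Big(\sum_{i=1}^nr_ip_ip_i^T\Big)d^{1/2}.$$

Changing one weight thus means a rank-one change of $d$. Let $\chi$ be the larger of the spectral norms of $d^0$ and its inverse.

**Theorem 9.1** *If $\mathcal M$ has a solution and $(0,0)\notin\mathcal M$, then the iteration bounds of Theorems 7.3 and 8.2 hold in the semidefinite setting. Neither strict feasibility nor strict complementarity is required.*

*Proof.* The scaling preserves $\langle x,s\rangle$, so Lemmas 3.1, 3.2 and 6.1 and inequality (10) are unchanged.

The map $\delta\mapsto|\delta|$ is twice the projection onto the semidefinite cone minus the identity, so it is nonexpansive. Moreover, $(|\delta|+\delta,|\delta|-\delta)\in\mathcal C$, and positive semidefinite matrices have nonnegative inner products. These are the facts used in Lemma 4.1. Lemmas 4.2 and 7.1 remain valid because

$$\|u-w\|\le\operatorname{tr}(u+w),\qquad\Phi(d^0)\le\chi\operatorname{tr}(x^*+s^*)\le\chi\sqrt n\,\zeta.$$

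In Lemma 8.1, inequality (15) gives $g\succeq\frac12(\beta e+|\delta|)$, and the norm estimates are the same.

Finally, put $u_i=p_i^Tup_i\ge0$ and $w_i=p_i^Twp_i\ge0$. Then

$$\Phi(d)=\sum_i(u_i+w_i),\qquad\Phi(d_+)=\sum_i\Big(\frac{u_i}{r_i}+r_iw_i\Big).$$

For $g=\sqrt\mu\,e$, inequality (9) is exactly (12). In Figure 2, since $u,w\succeq0$, we may replace $g$ in (9) by $\frac12(\beta e+|\delta|)$, which gives (17). The remaining parts of the proofs of Theorems 6.3 and 8.2 involve only the scalars $u_i$, $w_i$ and $\delta_i$. □

## 10. Conclusion

The square-root step of [4, 5] depends only on a vector of weights, and it yields a linear inequality that all solutions satisfy. We have shown that a random change of one weight is enough to make use of this inequality. For solvable monotone problems, the expected potential decreases at a rate that depends only on $n$, from every starting point and without centering steps. Changing about $k\le\sqrt n$ weights at a time leads from an algorithm resembling a pivoting method to one with the iteration bound of short-step interior-point methods.

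We have not tested the algorithms numerically or studied them in floating-point arithmetic. We leave open whether a polynomial bound survives if the index in Figure 1 is chosen greedily, or if a weight may change only when one of its two variables is negative.
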